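\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\GRD}{\mathrm{GRD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Recognizing Canonical Coin Systems Is as Hard as Detecting Four-Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coin system is canonical if the greedy algorithm pays every amount with the fewest coins, and tight if it does so for every amount below the largest coin. Pearson's algorithm recognizes canonical systems with $m$ types of coins in $O(m^3)$ arithmetic operations. Cai reduced this to $O(m^2)$ for systems known to be tight, and asked for a subcubic general algorithm. We identify the obstacle. For $n$ coins of $n$ bits, deciding canonicity and deciding tightness are both equivalent, under reductions of nearly cubic time, to the satisfiability of threshold circuits with $n$ gates, $2\log n$ inputs and weights at most $n$. It follows that Pearson's exponent is optimal among combinatorial algorithms, unless the combinatorial $4$-clique conjecture fails. With fast matrix multiplication, we decide both properties for $W$-bit coins in time $\tO(m^{\mu-1+\varepsilon}(m+W))$, where $\mu=\omega(1,2,1)$ is a rectangular matrix multiplication exponent.
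\end{abstract}

\section{Introduction}
A machine that returns change has an obvious rule to follow: release the largest coin that fits, and repeat. Whether this wastes coins depends on the denominations. With $\langle1,2,5,10\rangle$ it never does. With $\langle1,4,5\rangle$ it pays $8$ as $5+1+1+1$ instead of $4+4$.

Formally, a \emph{coin system} is a list $C=\langle c_1,\dots,c_m\rangle$ of integers with $1=c_1<\dots<c_m$. A \emph{representation} of $x$ is a multiset of coins with sum $x$. We write $\GRD_C(x)$ for the representation found by the greedy rule, $\OPT_C(x)$ for one of minimum size, and $|\cdot|$ for the size. For a finite set $M$, let $\lfloor x\rfloor_M$ be its largest element not exceeding $x$.

\subsection{Problem Statement}
\begin{definition}
An amount $x$ is a counterexample of $C$ if $|\GRD_C(x)|>|\OPT_C(x)|$. The system is canonical if it has no counterexample, and tight if it has none below $c_m$.
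\end{definition}

Thus $\langle1,4,5\rangle$ is tight but not canonical, and $\langle1,4,5,20\rangle$ is not tight. We ask how fast these two properties can be decided.

Let $W$ be the number of bits of $c_m$. Time is measured on a random access machine with words of logarithmic length, and $\tO$ hides polylogarithmic factors. An arithmetic operation on $O(W)$-bit numbers takes time $\tO(W)$. Logarithms are binary. Our answer refers to the following circuits.

\begin{definition}
A threshold circuit is an acyclic circuit in which each gate outputs $1$ exactly when an integer-weighted sum of input bits and earlier gates reaches an integer threshold. Depth and fan-in are unrestricted. It is an $n$-circuit if it has at most $2\lceil\log n\rceil$ inputs and at most $n$ gates, and its weights and thresholds have absolute value at most $n$.
\end{definition}

An $n$-circuit has $O(n^2)$ assignments and $O(n^2)$ wires, so exhaustive search decides its satisfiability in time $\tO(n^4)$.

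\subsection{Related Work}
Chang and Gill \cite{cg}, and later Kozen and Zaks \cite{kz}, bounded the smallest counterexample and obtained pseudo-polynomial tests. The first polynomial test rests on the following theorem of Pearson \cite{pea}. For $1\le j<i\le m$, the \emph{candidate} $(i,j)$ is obtained from $\GRD_C(c_i-1)$ by deleting all coins smaller than $c_j$ and adding one coin $c_j$.

\begin{theorem}[Pearson]\label{pearson}
If $C$ is not canonical, then some candidate is an optimal representation of the smallest counterexample.
\end{theorem}

Running the greedy algorithm on the value of every candidate takes $O(m^3)$ operations. A run uses only $O(W)$ distinct coins, which binary search can locate. Hence Pearson's algorithm decides canonicity, and also tightness, in time
\begin{equation}\label{ptime}
\tO\bigl(m^2W\min(m,W)\bigr).
\end{equation}

Cai \cite{cai} introduced tight systems and showed that they have much simpler witnesses.

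\begin{theorem}[Cai]
Let $C$ be tight and non-canonical. If $\langle c_1,c_2,c_3\rangle$ is canonical and $\langle c_1,\dots,c_{m-1}\rangle$ is not, then some sum of two coins is a counterexample of $C$.
\end{theorem}

When $\langle c_1,\dots,c_{m-1}\rangle$ is canonical, only one amount needs testing \cite{mnt,hl}. These facts lead to a test with $O(m^2)$ operations for tight systems. Cai proposed an $o(m^3)$ algorithm for general systems as future work. Explicit descriptions of canonical systems are known for up to six types of coins \cite{aa,cai,sm,vz}. Gupta, Huang and Impagliazzo \cite{ghi} showed that a single greedy run can simulate a computation, so that predicting its output is P-complete. Our task differs because we must control the greedy algorithm on all amounts at once.

Let $\mu=\omega(1,2,1)$ be the exponent of multiplying an $n^2\times n$ rational matrix by an $n\times n$ one. Then $3\le\mu\le3.250035$ \cite{adv}, and recent preprints give $\mu\le25/8$ \cite{abz,li}. A $4$-clique in a graph with $V$ vertices can be detected in time $O(V^{\mu+\varepsilon})$ \cite{eg}. The \emph{combinatorial $k$-clique conjecture} says that no combinatorial algorithm detects $k$-cliques in time $O(V^{k-\delta})$ with $\delta>0$; see \cite{afs,asw}. Here ``combinatorial'' is the usual informal term for methods that avoid fast matrix multiplication and its relatives. Our theorems are unconditional, and the conjecture is needed only to read them as lower bounds.

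\subsection{Our Contribution}
We first show that the two coin problems are equivalent to a problem about circuits.

\begin{theorem}\label{equiv}
Let $\gamma\ge3$. If one of the following problems can be solved in time $O(n^{\gamma+\varepsilon})$ for every $\varepsilon>0$, then so can the other two.
\begin{enumerate}[(1)]
\item Is a given system with $m,W\le n$ canonical?
\item Is a given system with $m,W\le n$ tight?
\item Is a given $n$-circuit satisfiable?
\end{enumerate}
\end{theorem}

Next, a polynomial improvement of \eqref{ptime} gives a polynomial improvement over exhaustive search for cliques.

\begin{theorem}\label{clique}
Let $\kappa\in(0,1]$ be rational and let $\delta>0$. Suppose that canonicity, or tightness, of systems with $m\le n$ and $W\le n^\kappa$ can be decided in time $O(n^{2+2\kappa-\delta})$. Then, for some $k$ and $\delta'>0$, $k$-cliques can be detected in time $O(V^{k-\delta'})$, by a reduction that uses no fast matrix multiplication. For $\kappa=1$ one can take $k=4$.
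\end{theorem}

In particular, under the combinatorial $4$-clique conjecture, no combinatorial test uses $O(m^{3-\delta})$ operations on $O(W)$-bit numbers. This applies equally to checking the hypothesis of Cai's quadratic algorithm. Fast matrix multiplication does give a subcubic test.

\begin{theorem}\label{fast}
For every $\varepsilon>0$, canonicity and tightness can be decided deterministically in time $\tO(m^{\mu-1+\varepsilon}(m+W))$. The smallest counterexample, if there is one, is found in the same time.
\end{theorem}

For $W\ge m$ and $\mu\le25/8$, this replaces Pearson's $m^3W$ by $m^{2.125+\varepsilon}W$.

Section II treats coin systems with weights. Section III encodes a circuit in a canonical system and a family of its subsets. Section IV merges these into one coin system and proves Theorem~\ref{clique}. Section V gives the algorithm and proves Theorems~\ref{fast} and~\ref{equiv}. Section VI lists open questions. Two longer verifications are in the Appendix.

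\section{Coin Systems with Weights}
A \emph{weighted system} is a finite set $U$ of positive integers, called \emph{units}, that contains $1$. Each unit $u$ has a positive integer weight $w(u)$. A \emph{bag} $Z$ is a multiset of units, written additively, with total value $\val Z$ and total weight $w(Z)$. It is \emph{greedy} if, for every unit $u$, its members smaller than $u$ have total value less than $u$. It is \emph{optimal} if no bag of the same value weighs less. Every part of an optimal bag is optimal.

Let $F(x)$ be the weight of the greedy bag of value $x$. We call $U$ canonical if all greedy bags are optimal. In that case $F(x+y)\le F(x)+F(y)$.

The first lemma is the sufficient half of the one-point theorem of \cite{mnt,hl}. We include a proof because we also need the strict case.

\begin{lemma}\label{onepoint}
Let $U$ be canonical with largest unit $u$. Add a unit $v=ku-e>u$, where $e\ge0$ and $w(v)+F(e)\le k\,w(u)$. Then the new system is canonical. If the weight inequality is strict, then the old units in any optimal bag have total value less than $v$.
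\end{lemma}

\begin{IEEEproof}
Let $F$ refer to $U$. For $x\ge v$,
\[
F(x-v)+k\,w(u)=F(x+e)\le F(x)+F(e).
\]
So $w(v)+F(x-v)\le F(x)$, strictly in the strict case. Whenever the old units of a bag have value at least $v$, we can therefore introduce one more $v$ without gaining weight. Repeating this, and then making the old part greedy, gives the greedy bag.
\end{IEEEproof}

The second lemma removes the weights by bundling several units into one coin.

\begin{lemma}\label{bundle}
Let $h\ge2$ and $H=2h$. Suppose that the units of a canonical weighted system, in increasing order, have weights $H,\dots,H,1,\dots,1,h,\dots,h$. Let $b$ be the smallest unit of weight $h$, and let $A=\{x\ge0:F(x)\le H\}$.
\begin{enumerate}[(a)]
\item The positive elements of $A$ form a canonical coin system, and $g(x):=|\GRD_A(x)|$ equals $\lceil F(x)/H\rceil$.
\item For $1\le j\le h$ let $\Delta_j=\{0\le x<b:F(x)\le j\}$. If $e\in\Delta_j$ and $e\le x<b$, then
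\[
g(x-e)\ge\lceil(F(x)-j)/H\rceil,
\]
with equality for $e=\lfloor x\rfloor_{\Delta_j}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Suppose that $j=H$ and $x>0$, or that $j\le h$ and $x<b$. List the greedy bag of $x$ in decreasing order, and let $e$ be the value of its longest initial segment of weight at most $j$.

If the segment weighs less than $j$, then all remaining units have weight $H$. Indeed, a next unit of weight $1$ would fit. A next unit of weight $h$ can occur only for $j=H$, after weight $0$ or $h$, and would also fit.

Let $e<e'\le x$. The greedy bag of $e'$ begins with the same segment, and continues with a unit no larger than the next unit of $x$. Hence $F(e')>j$, whether the segment weighs $j$ or less. So $e$ is the largest number up to $x$ with $F(e)\le j$. Moreover,
\[
\lceil F(x-e)/H\rceil=\lceil(F(x)-j)/H\rceil,
\]
because either $F(e)=j$, or $H$ divides $F(x-e)$ and $0<j-F(e)<H$.

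Taking $j=H$ gives $g(x)=\lceil F(x)/H\rceil$ by induction. A sum of $k$ elements of $A$ has $F\le kH$, so this size is optimal. This proves (a) and the equality in (b). The inequality in (b) follows from $F(x)\le F(x-e)+j$.
\end{IEEEproof}

\section{Coin Systems for Circuits}
We keep $0$ as an element of $A$, although it is not a coin.

\begin{definition}
A set $M\subseteq A$ is sound if
\[
g(x-\lfloor x\rfloor_M)\le g(x-e)\quad\text{for all }e\in M\text{ and }x\ge e.
\]
\end{definition}

In words, if the first coin must come from $M$, then the largest one that fits is a best choice. As $A$ is canonical, the inequality holds whenever $\lfloor x\rfloor_M=\lfloor x\rfloor_A$.

Fix an integer $\ell\ge1$, on which implied constants may depend. Let $\Phi$ be an $n$-circuit with $L$ gates. Let $K\ge2$ be the least power of two with $4\ell\log K\ge2\lceil\log n\rceil$, so that $K^{2\ell}=O(n)$. Write $[K]=\{0,\dots,K-1\}$. After adding unused inputs, an assignment is a tuple $a=(a_1,\dots,a_{4\ell})\in[K]^{4\ell}$. A \emph{word} is a string of length at most $\ell$ over the alphabet $[K]^2$.

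\begin{theorem}\label{blocks}
From $\Phi$ one can construct a canonical system $A$, integers $b<d<2b$, and a block $M_\pi\subseteq A$ for each word $\pi$, with the following properties.
\begin{enumerate}[(1)]
\item The elements of $A$ that are at least $2b$ form the set $P=\{2b,b+d,2d\}$. Every block contains $P$ and has no element below $b$.
\item If $\pi$ is a prefix of $\pi'$, then $M_\pi\supseteq M_{\pi'}$.
\item $|A|=O(L+K^{2\ell+2})$ and $\log d=O((L+K^2)\log n)$. A word of length $k<\ell$ has $|M_\pi|=O(K^{\ell+1-k})$, and a word of length $\ell$ has $|M_\pi|=6$.
\item All blocks are sound if and only if $\Phi$ is unsatisfiable.
\end{enumerate}
\end{theorem}

A word of length $\ell$ will specify one half of an assignment. The amount $x$ that violates soundness will specify the other half. We now give the construction. Put $h=\ell+1$ and $H=2h$.

\subsection{A Monotone Circuit}
A \emph{selector} is a pair $(i,v)$ with $1\le i\le4\ell$ and $v\in[K]$, and $i$ is its \emph{group}. There are $S=4\ell K$ selectors. A set $X$ of selectors \emph{names} $(i,v)$ in two cases:
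\begin{itemize}
\item $i\le\ell$, and $(i,v')\in X$ for all $v'\ne v$;
\item $i>\ell$, and $(i,v)\in X$.
\end{itemize}
The set
\[
X(a)=\{(i,v):i\le\ell,\ v\ne a_i\}\cup\{(i,a_i):i>\ell\}
\]
names exactly the selectors $(i,a_i)$.

We need a threshold circuit $\Psi$ with nonnegative weights and thresholds, whose input is a set $X$ of selectors, such that
\begin{itemize}
\item $\Psi(X)=1$ if $X$ names two selectors of one group;
\item $\Psi(X(a))=1-\Phi(a)$ for every assignment $a$.
\end{itemize}
One gate per selector tests whether it is named, and one gate per group detects two names. Each input bit of $\Phi$, and its negation, is an OR of naming gates. For every gate of $\Phi$ we compute both its output and the negation of its output. Negative weights are removed by substituting $1-\bar y$ for $y$, and negative thresholds are raised to $0$. A final OR completes $\Psi$. It has $G=O(L+K)$ gates, and its weights and thresholds are $n^{O(1)}$.

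\subsection{The Units}
We evaluate $\Psi$ by carries, much as circuits are simulated by chip firing \cite{gm}. Every carry will preserve weight, except the one at the output gate.

Number the gates $1,\dots,G$ so that gate $1$ is the output and wires between gates go from larger to smaller numbers. Number the selectors $1,\dots,S$. Let $\theta_i$ be the threshold of gate $i$. Let $q$ be $3$ plus three times the sum of all thresholds and wire weights of $\Psi$.

The units $1,p_1,\dots,p_{G+1}$ have weight $H$. The \emph{signal} of a selector, or of a gate other than the output, is the following bag. It has $3\lambda$ copies of $p_i$ for each outgoing wire of weight $\lambda$ to gate $i$, and is filled up with units $1$ to exactly $q-1$ members. The signal of the output gate is empty. Write $E_i$ for the signal of gate $i$ and $E'_k$ for that of selector $k$. Define
\[
p_1=(G+S)q,\qquad p_{i+1}=qp_i-\val E_i .
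\]

The \emph{light} units $s_1,t_1,\dots,s_S,t_S,s_{S+1}$ have weight $1$. With $q'=1+H(q-1)$, they are
\[
s_1=qp_{G+1},\quad t_k=q's_k-\val E'_k,\quad s_{k+1}=Q_kt_k+s_k .
\]
Here $Q_k=2^k\cdot3Hp_1$, except for a small adjustment of $Q_S$ made below. Put $\nu=s_{S+1}$. Let $U$ consist of all the units so far, and let $F$ refer to $U$.

For a set $X$ of selectors, define the bag
\begin{align*}
Y(X)={}&\sum_{i=1}^G(q-3\theta_i)p_i+\sum_{k\in X}s_k\\
&+\sum_{k=1}^S\bigl((q'-1)s_k+(Q_k-1)t_k\bigr).
\end{align*}
Let $X_0$ consist of all selectors of the first $\ell$ groups, and put $J=w(Y(X_0))$. We increase $Q_S$ by a number in $[0,H)$ so that
\begin{equation}\label{residue}
J+2\ell\equiv1\pmod H.
\end{equation}

\begin{lemma}\label{simulate}
The system $U$ is canonical, and the following hold in $U$.
\begin{enumerate}[(a)]
\item In an optimal bag, the units smaller than $\nu$ have total value less than $\nu$.
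\item For every $X$ we have $\val Y(X)<\nu$, and $Y(X)$ is optimal if and only if $\Psi(X)=0$.
\item For $k\le S$, neither $Y(\emptyset)+t_k$ nor $Y(\emptyset)+2s_k$ is optimal.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Call a bag of units of weight $H$ \emph{tame} if it has fewer than $p_1$ ones and at most $q-2$ copies of each $p_i$. Signals are tame. By induction on $i$, a tame bag using only $1,p_1,\dots,p_{i-1}$ has value less than $p_i$, and consequently $p_{i+1}>(q-1)p_i$. So tame bags are greedy and have value less than $s_1-p_{G+1}$. Also $\val E'_k<p_{G+1}$, which gives $t_k>(q'-1)s_k$. In particular, the units increase in the order listed.

We add the units one at a time using Lemma~\ref{onepoint}. For $p_i$, $s_1$ and $t_k$, its hypothesis is immediate from the definitions. For $s_{k+1}=(Q_k+1)t_k-(t_k-s_k)$, bound each multiplicity in a greedy bag of value below $t_k$. This gives
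\begin{align*}
F(t_k-s_k)&\le\sum_{j<k}Q_j+Sq'+H\bigl((G+1)q+p_1\bigr)\\
&\le\sum_{j<k}Q_j+3Hp_1<Q_k .
\end{align*}
So the hypothesis holds strictly. This proves canonicity and (a).

For (b), rewrite $Y(X)$ as follows. For each $k\in X$, replace $q'$ copies of $s_k$ by $t_k+E'_k$. Then, for $i=G,\dots,1$, replace $q$ copies of $p_i$ by $p_{i+1}+E_i$ if that many are present.

By induction, when gate $i$ is reached there are $q-3\theta_i+3I_i$ copies of $p_i$, where $I_i$ is its weighted input in $\Psi(X)$. So the replacement happens exactly when the gate outputs $1$. In either case at most $q-3$ copies remain, and at most one arrives later. Fewer than $p_1$ ones are created in total. The units of weight $H$ therefore end up forming a tame bag.

For each $k$, the final bag has either $Q_kt_k$ or $(q'-1)s_k+(Q_k-1)t_k$, and both have value at most $Q_kt_k$. By induction on $k$, its members below $s_k$ have value less than $s_k-p_{G+1}$. Its members below $t_k$ then have value less than $q's_k-p_{G+1}<t_k$. So the final bag is greedy and has value less than $\nu$. All replacements preserve value. All preserve weight, except the one at the output gate, which lowers it. This proves (b).

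For (c), the first bag contains $Q_kt_k+s_k$, which can be replaced by the single unit $s_{k+1}$. The second bag contains it after $q's_k$ is replaced by $t_k+E'_k$.
\end{IEEEproof}

\subsection{The Blocks}
Add to $U$ two units of weight $h$:
\[
b=(J+h)\nu-\val Y(X_0),\qquad d=2b-h\nu .
\]
Since $J>H$, we have $b>H\nu$, and so $b+h\nu<d<2b$. By Lemma~\ref{onepoint}, the enlarged system is canonical. Let $A$, $g$ and $\Delta_j$ be obtained from it by Lemma~\ref{bundle}. Below $b$ the new units play no part, so $g(x)=\lceil F(x)/H\rceil$ there. The set $\Delta_j$ consists of the sums of at most $j$ light units.

For a word $\pi=(a_1,a_{\ell+1})\cdots(a_k,a_{\ell+k})$, put
\[
\sigma_\pi=\sum_{i=1}^ks_{(i,a_i)},\qquad
\tau_\pi=\sum_{i=\ell+1}^{\ell+k}s_{(i,a_i)} .
\]
If $k<\ell$, define
\[
M_\pi=(b+\tau_\pi+\Delta_{h-k})\cup(d+\sigma_\pi+\Delta_{h-k})\cup P .
\]
If $k=\ell$, define
\[
M_\pi=\{b+\tau_\pi+\nu,\ d+\sigma_\pi,\ d+\sigma_\pi+\nu\}\cup P .
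\]
The four properties in Theorem~\ref{blocks} are verified in the Appendix.

\section{Hardness of Canonicity and Tightness}
\begin{theorem}\label{reduction}
Fix $\varepsilon\in(0,1]$. Given an $n$-circuit $\Phi$ with $L$ gates, one can construct in time $\tO(n^2(L+n^\varepsilon))$ a coin system $C$ with
\[
m=O(n^{1+\varepsilon}),\qquad W=O((L+n^\varepsilon)\log n).
\]
If $\Phi$ is unsatisfiable, then $C$ is canonical. If $\Phi$ is satisfiable, then $C$ is not tight.
\end{theorem}

We place the blocks of Theorem~\ref{blocks} at multiples of a large number. The difficulty is to end the system without creating new counterexamples. For this the multiples are thinned out in $\ell$ stages, and the blocks of short words supply the change that the thinning requires.

Put $T=2d$, $u=6T^2$, $B=K^2$ and $N=B^\ell$. The set of \emph{addresses} is
\[
\Lambda=\bigcup_{k=0}^{\ell}\{r:\ 0\le r\le12\cdot2^kN,\ B^k\mid r\}.
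\]
Identify the letters in $[K]^2$ with the digits in base $B$. For $1\le r<2N$, let $\pi(r)$ list the digits of $r$, least significant first, with the leading digit omitted. Every word arises in this way. A word of length $\ell$ arises once, and a shorter word $B-1$ times.

For $r\ge1$, let $\beta_r$ be $b$, $2b$, $b+d$ or $2d$ according as $\lceil r/(2N-1)\rceil$ is $1$, $2$, $3$ or at least $4$. Define
\[
M^r=\begin{cases}
A,&r=0,\\
M_{\pi(r)},&1\le r<2N,\\
A\cap[\beta_r,T],&r\ge2N,
\end{cases}
\]
and
\[
C=\{ru+e:\ r\in\Lambda,\ e\in M^r\}\setminus\{0\}.
\]

\begin{lemma}\label{merge}
If every block $M_\pi$ is sound, then $C$ is canonical. Otherwise $C$ is not tight.
\end{lemma}

The proof is an exchange argument and is given in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{reduction}]
Take $\ell=\lceil1/\varepsilon\rceil$. Correctness follows from Theorem~\ref{blocks} and Lemma~\ref{merge}.

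The words of length $k<\ell$ contribute
\[
O(K^{2k}\cdot K^2\cdot K^{\ell+1-k})=O(K^{2\ell+2})
\]
coins. There are $O(N)$ other positive addresses, each with at most six coins. So $m=O(L+K^{2\ell+2})=O(n^{1+\varepsilon})$. The largest coin is $O(NT^2)$ and $K^2=O(n^\varepsilon)$, which bounds $W$.

The units are computed with $O(n^2)$ additions, shifts and multiplications by $O(\log n)$-bit numbers. After one squaring to obtain $u$, each coin needs $O(1)$ more such operations. This gives the time bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{clique}]
Write $\kappa=2j/i$ with positive integers $i,j$, and put $k=i+2j$. For $\kappa=1$ take $i=2$ and $j=1$. Given a graph with $V$ vertices, we build a circuit whose input encodes vertices $v_1,\dots,v_i$.

For each $p\le i$ and each vertex $v$, one gate tests $v_p=v$. An OR of such gates tests whether $v_p$ is adjacent to $v$. With $O(V)$ further gates we test that $v_1,\dots,v_i$ form a clique, and mark their common neighbors.

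For each $j$-clique $R$ of the graph, an AND gate $\chi_R$ tests that all its vertices are marked. Let $\chi'_R$ be the OR of the gates $\chi_{R'}$ for which $R\cup R'$ is a $2j$-clique. The circuit accepts if $v_1,\dots,v_i$ form a clique and $\chi_R\wedge\chi'_R$ holds for some $R$. It is satisfiable exactly when the graph has a $k$-clique.

This is an $n$-circuit with $n=\Theta(V^{i/2})$ and $L=O(V^j)=O(n^\kappa)$. Apply Theorem~\ref{reduction} with a small $\varepsilon\le\kappa$. For large $V$ we get $m\le n^{1+2\varepsilon}$ and $W\le n^{(1+2\varepsilon)\kappa}$. The total time is
\[
\tO(n^{2+\kappa})+O\bigl(n^{(1+2\varepsilon)(2+2\kappa-\delta)}\bigr).
\]
For sufficiently small $\varepsilon$, this is polynomially less than $n^{2+2\kappa}=\Theta(V^k)$.
\end{IEEEproof}

\section{The Algorithm}
We run the greedy algorithm on all of Pearson's candidates together. As in fast algorithms for continued fractions \cite{sch}, quotients are first computed from leading bits and then corrected. The correction must be cheap even when it changes many quotients.

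Let $a_0\ge a_1\ge\dots\ge a_r\ge1$ and $0\le x<a_0$. The \emph{run} on $x$ subtracts $a_1$ as often as possible, then $a_2$, and so on. It returns a vector of quotients and a remainder less than $a_r$. A repeated entry among $a_1,\dots,a_r$ has quotient zero. We delete such entries on entering each call, and assume $a_1>\dots>a_r$. Write $\mathbf a=(a_1,\dots,a_r)$, and $\mathbf e_i$ for the $i$-th unit vector.

The following data do not depend on $x$. Let $\mathbf z_i$ be the quotient vector of $a_i-1$, and let $\delta_i=a_i-\mathbf z_i\cdot\mathbf a$. For $i<r$, let $i^+>i$ be the last nonzero position of $\mathbf z_i$, and put $r^+=r+1$. The \emph{path} from $i$ is $i,i^+,i^{++},\dots,r+1$. Set $D_{r+1}=0$, $\mathbf Z_{r+1}=\mathbf 0$ and
\[
D_i=\delta_i+D_{i^+},\qquad
\mathbf Z_i=\mathbf z_i-\mathbf e_i+\mathbf Z_{i^+}.
\]

\begin{algorithm}
\caption{Run$(a_0;a_1,\dots,a_r;x)$}
\begin{algorithmic}[1]
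\IF{$r=1$}
\RETURN $(\lfloor x/a_1\rfloor,\ x\bmod a_1)$
\ENDIF
\STATE $\lambda\gets$ largest power of two $\le\max(1,a_r^2/(4a_0))$
\STATE $\tilde a_0\gets\lceil a_0/\lambda\rceil$; $\tilde a_i\gets\lfloor a_i/\lambda\rfloor$ for $i\ge1$; $p\gets\lfloor r/2\rfloor$
\STATE $(\mathbf q',y)\gets$ Run$(\tilde a_0;\tilde a_1,\dots,\tilde a_p;\lfloor x/\lambda\rfloor)$
\STATE $(\mathbf q'',y')\gets$ Run$(\tilde a_p;\tilde a_{p+1},\dots,\tilde a_r;y)$
\STATE $\mathbf q\gets(\mathbf q',\mathbf q'')$; $\rho\gets x-\mathbf q\cdot\mathbf a$
\IF{$\rho\ge0$}
\RETURN $(\mathbf q,\rho)$
\ENDIF
\STATE $i\gets$ last nonzero position of $\mathbf q$
\STATE $j\gets$ first index on the path from $i$ with $D_j\le D_i+\rho$
\RETURN $(\mathbf q+\mathbf Z_i-\mathbf Z_j,\ \rho+D_i-D_j)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{correct}
Algorithm 1 returns the quotients and the remainder of the run on $x$.
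\end{lemma}

\begin{IEEEproof}
By induction, $\mathbf q$ is the quotient vector of $x$ for the rounded values $\lambda\tilde a_i$. If $\lambda=1$, we are done. Otherwise $\lambda\le a_r^2/(4a_0)\le a_r/4$, so every rounded value is at least $3a_r/4$. The rounded run makes at most $4a_0/(3a_r)$ subtractions. Its accumulated rounding error is therefore between $0$ and $a_r/3$.

Compare the two runs one subtraction at a time. While they agree, the rounded run can make every subtraction that the true run can. If they always agree, then $\rho\ge0$ and the output is correct.

Otherwise, at the first disagreement the rounded run subtracts $\lambda\tilde a_i$ while the true remainder is below $a_i$. Its own remainder then falls below $a_r/3$, so it stops. Hence $i$ is the last nonzero position of $\mathbf q$, and $s=-\rho$ lies in $[1,a_r]$. The true vector is $\mathbf q-\mathbf e_i$ plus the quotient vector of $a_i-s$.

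If $s\le\delta_i$, the latter vector is $\mathbf z_i$. If $s>\delta_i$, then $i<r$, because $\delta_r=a_r$. In that case $a_i-s$ lies between $(\mathbf z_i-\mathbf e_{i^+})\cdot\mathbf a$ and $a_i-1$. So its run begins with $\mathbf z_i-\mathbf e_{i^+}$ and continues as the run on $a_{i^+}-(s-\delta_i)$.

Iterating, we follow the path until the sum of the $\delta$'s reaches $s$. The quotient vector of $a_i-s$ is thus $\mathbf e_i+\mathbf Z_i-\mathbf Z_j$. The remainder follows from $\mathbf Z_i\cdot\mathbf a=-D_i$.
\end{IEEEproof}

We apply the algorithm to $a_0=2c_m$ and the coins in decreasing order. The recursion tree does not depend on $x$. It has $O(m)$ calls on $O(\log m)$ levels. Define the \emph{size} of a call to be $f=r+\lceil\log a_0\rceil$.

\begin{lemma}\label{sizes}
The sizes of all calls add up to $\tO(m+W)$. Every vector in a call has $\tO(f)$ bits. All data independent of $x$ can be computed in time $\tO(m^2(m+W))$.
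\end{lemma}

\begin{IEEEproof}
Call $\log(a_0/a_r)$ the span of a call. Since $\tilde a_0/\tilde a_r\le2a_0/a_r$, the spans of its two children add up to at most its own span plus one. So the spans on a level add up to $O(m+W)$. Since $\tilde a_0\le8(a_0/a_r)^2+1$, the bit length in a child is at most twice the span of its parent plus $O(1)$. This proves the first claim.

The $i$-th quotient, rounded or true, is at most $2a_{i-1}/a_i$. The logarithms of these bounds add up to $O(f)$. A vector $\mathbf Z_i$ needs $O(\log r)$ extra bits per position. Finally, the data of a call require $r$ ordinary runs and $O(r)$ vector additions, which take time $\tO(r^2f)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{fast}]
The values and sizes of all candidates are obtained with $O(m^2)$ arithmetic operations, by taking partial sums. The values are less than $2c_m$. By Theorem~\ref{pearson}, the smallest counterexample is the least value of a candidate that uses fewer coins than the greedy algorithm. If there is no such candidate, $C$ is canonical.

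Run Algorithm 1 on all these values simultaneously. In a call, $j$ is found by binary search on a stored path. So everything except $\mathbf q\cdot\mathbf a$ costs $\tO(f)$ per value.

To compute the products, let $\beta=\lceil f/r\rceil$ and write each quotient in base $2^\beta$. By the bounds on the quotients, there are $O(r)$ digit positions in all. Digit $p$ of the $i$-th quotient multiplies the fixed number $2^{\beta p}a_i$, which itself has $O(r)$ digits. Up to carries, all the products therefore come from multiplying an $m^2\times O(r)$ matrix by an $O(r)\times O(r)$ matrix with $\beta$-bit entries.

Split the rows into groups of $r^2$. A recursive bilinear algorithm, with denominators cleared, works on $O(\beta+\log r)$-bit integers. The time for the call is
\[
\tO\bigl((m/r)^2r^{\mu+\varepsilon}\beta\bigr)
=\tO\bigl(m^2r^{\mu-3+\varepsilon}f\bigr)
\le\tO\bigl(m^{\mu-1+\varepsilon}f\bigr).
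\]
Summing over all calls with Lemma~\ref{sizes} proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{equiv}]
Theorem~\ref{reduction} reduces (3) to either (1) or (2) in time $\tO(n^3)$, with $m,W=O(n^{1+\varepsilon})$.

For the converse, we implement each call of Algorithm 1, apart from its recursive calls, with $\tO(f)$ threshold gates. Addition, comparison, division and finding the last nonzero position have Boolean circuits of nearly linear size. Three other steps occur.
\begin{itemize}
\item \emph{Reading a table.} A fixed table with $R$ rows of $R'$ bits is read by $R$ gates that decode the index, followed by $R'$ OR gates. This supplies $D_i$ and $\mathbf Z_i$.
\item \emph{Finding $j$.} A binary search with $O(\log r)$ table readings finds the rank of $D_i+\rho$ among $D_1,\dots,D_{r+1}$. The index $j$ depends only on $i$ and this rank. We read the $\tO(r)$-bit row of possible answers for $i$ and select one entry.
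\item \emph{Computing $\mathbf q\cdot\mathbf a$.} This is a sum of $O(f)$ fixed numbers, each multiplied by one bit of $\mathbf q$. In each of the $O(f)$ binary columns, the number of ones is a sum of some bits of $\mathbf q$. Its $O(\log f)$ binary digits are found from the most significant down. Each takes one threshold gate, which subtracts the digits already found. The digits from all columns form $O(\log f)$ numbers, which we add.
\end{itemize}

The full circuit takes a pair $(i,j)$ as input and rejects unless it indexes a candidate. It reads $\GRD_C(c_i-1)$ from a table, forms the candidate, and computes its value $x$ and its size. It then runs Algorithm 1 and accepts if the greedy size is larger. For problem (2) it also requires $x<c_m$. By Theorem~\ref{pearson}, it is satisfiable exactly when $C$ is not canonical, or not tight, respectively.

If $m,W\le n$, Lemma~\ref{sizes} shows that this is an $n'$-circuit with $n'=\tO(n)$, and that it is built in time $\tO(n^3)$. As $\gamma\ge3$, the theorem follows.
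\end{IEEEproof}

\section{Conclusion}
For $n$ coins of $n$ bits, recognizing canonical systems is equivalent, up to the overhead in Theorem~\ref{equiv}, to deciding whether an $n$-circuit is satisfiable. The same holds for recognizing tight systems. Under the combinatorial $4$-clique conjecture, the gap between Cai's quadratic test and Pearson's cubic test therefore cannot be narrowed by a polynomial factor with combinatorial methods. For $W\ge m$, fast matrix multiplication closes most of it.

We do not claim that the exponent in Theorem~\ref{fast} is optimal. Algebraic methods have recently refuted related hypotheses \cite{fis}, and Theorem~\ref{equiv} would carry progress on $n$-circuits over to coin systems, down to time $n^{3+\varepsilon}$. It remains open here whether $m+W$ can be replaced by $W$ in Theorem~\ref{fast}. Cai's other question, whether tight systems admit a test with $O(m)$ operations, is also not settled by our results.

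\section*{Appendix}

\begin{IEEEproof}[Proof of Theorem~\ref{blocks}]
An element of $A$ that is at least $2b$ has a greedy bag beginning with $d$. The rest has weight at most $h$ and value at least $h\nu$, so it is $h\nu$, $b$ or $d$. Every element of a block is the value of a bag of weight at most $H$. This proves (1).

Property (2) holds because the additional selectors of a longer word, and $\nu$, are light units.

For (3), a nonzero element of $A$ is a single unit of weight $H$, or a sum of at most $H$ of the $O(K)$ other units. Similarly, $|\Delta_j|=O(K^j)$. Each $p_i$ adds $O(\log n)$ bits, and each later unit adds $O(K+\log n)$ bits.

It remains to prove (4). Fix $\pi$ of length $k$, and drop the subscript from $M$, $\sigma$ and $\tau$. For $x\ge2b$ we have $\lfloor x\rfloor_M=\lfloor x\rfloor_A$, so only $x<2b$ can violate soundness. For such $x$, all the differences $x-e$ with $e\ge b$ are less than $b$.

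Let $X_\pi$ be obtained from $X_0$ by removing the $k$ selectors in $\sigma$ and adding the $k$ selectors in $\tau$. Then $Y(X_\pi)$ has weight $J$ and value $\val Y(X_0)-\sigma+\tau$. For $d+\sigma\le x<2b$, put
\[
z=x-d-\sigma,\qquad z'=x-b-\tau .
\]
The definitions of $b$ and $d$ give
\begin{equation}\label{identity}
z+J\nu=z'+\val Y(X_\pi).
\end{equation}
Since $\nu$ is the largest unit of $U$, we have $F(z+J\nu)=F(z)+J$. Hence
\begin{equation}\label{compare}
F(z)\le F(z').
\end{equation}

\emph{Case 1: $k<\ell$.} Put $j=h-k$. If $x<d+\sigma$, only the part $b+\tau+\Delta_j$ of $M$ is involved, and Lemma~\ref{bundle}(b) applies directly. Otherwise that lemma gives
\[
g(x-\lfloor x\rfloor_M)=\lceil(F(z)-j)/H\rceil .
\]
It also shows that $g(x-e)$ is at least this large for $e\in d+\sigma+\Delta_j$, and at least $\lceil(F(z')-j)/H\rceil$ for $e\in b+\tau+\Delta_j$. By \eqref{compare}, $M$ is sound.

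\emph{Case 2: $k=\ell$.} The elements of $M$ below $2b$ are
\[
e_1=b+\tau+\nu,\quad e_2=d+\sigma,\quad e_3=e_2+\nu,
\]
in increasing order. For $x<e_2$ there is nothing to check. For $x\ge e_2$ we have $F(x-e_1)=F(z')-1$ and $F(x-e_2)=F(z)$. For $x\ge e_3$ we have $F(x-e_3)=F(z)-1$, which is at most both of these by \eqref{compare}.

So $M$ is unsound exactly when some $z\in[0,\nu)$ satisfies $\lceil F(z)/H\rceil>\lceil(F(z')-1)/H\rceil$. By \eqref{compare}, this means
\begin{equation}\label{critical}
F(z)=F(z')\equiv1\pmod H.
\end{equation}
We show that such a $z$ exists if and only if the values $a_1,\dots,a_{2\ell}$ given by $\pi$ extend to a satisfying assignment.

($\Leftarrow$) Let $a$ be such an assignment, and take $z=\val Y(X(a))$. By Lemma~\ref{simulate}(b), $z<\nu$ and $F(z)=J+2\ell$. By \eqref{identity},
\[
z'=J\nu+\sum_{i>2\ell}s_{(i,a_i)},
\]
so $F(z')\le J+2\ell$. Now \eqref{compare} and \eqref{residue} give \eqref{critical}.

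($\Rightarrow$) Assume \eqref{critical}, and let $Z$ be the greedy bag of $z'$. The bag $Z+Y(X_\pi)$ has value $z+J\nu$ and weight $F(z)+J$, so it is optimal in $U$. By Lemma~\ref{simulate}(a) and $z<\nu$, it has exactly $J$ copies of $\nu$, all of them in $Z$.

By Lemma~\ref{simulate}(c), the other light units of $Z$ are distinct units $s_k$, indexed by a set $X'$ disjoint from $X_\pi$. All remaining units of $Z$ have weight $H$. Thus $J+|X'|\equiv1\pmod H$. By \eqref{residue} and $2\ell<H$, we get $|X'|\ge2\ell$.

The bag $Y(X_\pi\cup X')$ is part of an optimal bag. So $\Psi(X_\pi\cup X')=0$ by Lemma~\ref{simulate}(b), and no group has two named selectors. Adding to $X_\pi$ any new selector of the first $2\ell$ groups would create two names in its group. Hence $X'$ has exactly one selector from each of the last $2\ell$ groups, and no others. So $X_\pi\cup X'=X(a)$ for an extension $a$ of $\pi$, and $\Phi(a)=1$.
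\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{merge}]
Suppose first that a block $M^r=M_{\pi(r)}$ is unsound, with witnesses $e$ and $x$. Then $x<2b$. On $ru+x$, the greedy algorithm uses $1+g(x-\lfloor x\rfloor_{M^r})$ coins, whereas $1+g(x-e)$ suffice. This counterexample is below the largest coin.

Now suppose that all blocks are sound. Then every $M^r$ is sound, since the other sets $M^r$ are final segments of $A$. For $r,r'\ge1$, the definitions and $b<d<2b$ give
\begin{gather}
A\cap[\max(2b,\beta_r),T]\subseteq M^r\subseteq[\beta_r,T],\label{sandwich}\\
\beta_r+\beta_{r'}\ge\max(2b,\beta_{r+r'}).\label{subadd}
\end{gather}
Also, $M^r=\{T\}$ for $r>6N$.

\emph{Claim.} Let $ru+e$ and $r'u+e'$ be coins with $r\ge r'\ge1$, and suppose that $r^*=\lfloor r+r'\rfloor_\Lambda$ exceeds $r$. Then their sum equals a coin with address $r^*$ plus at most one other coin, which has address $\bar r=r+r'-r^*$.

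If $\bar r=0$, let $e^*=\lfloor e+e'\rfloor_A$. The number $\max(2b,\beta_{r^*})$ lies in $A$, so \eqref{sandwich} and \eqref{subadd} give $e^*\in M^{r^*}$. As $A$ is canonical, $e+e'-e^*\in A$, as required.

If $\bar r>0$, then $r+r'>12N$. So $r>6N$ and $e=T$, and the sum equals $(r^*u+T)+(\bar ru+e')$. We must show that $\bar r\in\Lambda$ and $M^{r'}\subseteq M^{\bar r}$. Note that $\bar r<r'$. Let $k\ge0$ be least with $r\le12\cdot2^kN$. Both $r$ and $r^*$ are multiples of $B^k$, so
\[
\bar r\equiv r'\pmod{B^k}.
\]
\begin{itemize}
\item If $k<\ell$, then $r+r'\le12\cdot2^{k+1}N$. Hence $\bar r<B^{k+1}\le N$, and $\bar r\in\Lambda$.
\item If $k=\ell$, then $\bar r$ is obtained from $r'$ by subtracting a multiple of $N$. Again $\bar r\in\Lambda$.
\end{itemize}
If $r'\ge2N$, the inclusion follows from \eqref{sandwich}. If $r'<2N$, then in both cases $\pi(\bar r)$ has length at most $k$, and it is no longer than $\pi(r')$. By the congruence it is a prefix of $\pi(r')$, and Theorem~\ref{blocks}(2) applies. This proves the claim.

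By induction on the amount, it suffices to show that every $x\ge1$ has an optimal representation containing $\lfloor x\rfloor_C$. Choose an optimal representation whose largest coin $ru+e$ is as large as possible. Subject to this, let it have the fewest coins with positive address. Assume that $ru+e<\lfloor x\rfloor_C$.

The last address holds only the largest coin of $C$. So $r$ has a successor $r^+$ in $\Lambda$, and $r^+\le r+N$. By the claim, any other coin with address $r'\ge1$ satisfies $r+r'<r^+$, and thus $r'<N$. If there were two such coins, their addresses would add up to an address. The claim would then replace them by at most two coins, only one of which has positive address, contrary to our choice.

So there is at most one such coin $r'u+e'$. Put $r'=e'=0$ if there is none. Then
\[
x=(r+r')u+e+e'+z,
\]
where $z$ is paid with $g(z)$ coins of $A$. There are two cases.

\begin{enumerate}[(1)]
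\item \emph{The coin $\lfloor x\rfloor_C$ has address $r$.} If $r'\ge1$, then $r+1\notin\Lambda$, so $M^r=\{T\}$ and $ru+e=\lfloor x\rfloor_C$, a contradiction. If $r'=0$, then $\lfloor x\rfloor_C=ru+\lfloor e+z\rfloor_{M^r}$. Soundness of $M^r$ gives an optimal representation containing this larger coin, a contradiction.

\item \emph{The coin $\lfloor x\rfloor_C$ has address at least $r^+$.} Then $x\ge\lfloor x\rfloor_C\ge(r+r'+1)u$. So $z\ge u-2T$, and $g(z)\ge6T-2$.

If $z\ge u+T$, then $\GRD_A(z)$ contains $6T+1$ copies of $T$. They can be replaced by the single coin $u+T$, contrary to optimality.

Otherwise $x<(r+r'+1)u+3T\le\lfloor x\rfloor_C+3T$. Then $x$ can be paid with $\lfloor x\rfloor_C$ and ones, using at most $3T<6T-2$ coins. This again contradicts optimality.
\end{enumerate}
Hence $C$ is canonical.
\end{IEEEproof}

\end{document}
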